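# Learning Prices from a Sample: The Optimal Competitive Ratio for Online Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing on $m$ unrelated machines when a random $p$-fraction of the jobs is shown in advance and the rest arrive in adversarial order. Earlier algorithms are nearly optimal if the optimal load is at least $(\log m)/p$ times the largest job. Does the sample help without such an assumption? We give an algorithm that is $O(\sqrt{\log m}/p)$-competitive on every instance, and show that ratio $\Omega(\sqrt{\log m})$ is unavoidable. So for every fixed $p\le 1/2$, the optimal ratio is $\Theta(\sqrt{\log m})$.

## 1 Introduction

In online load balancing, jobs arrive one at a time and each must be placed on a machine at once. The goal is to keep the maximum load small. In the worst case, the best competitive ratio is $\Theta(\log m)$ [Azar et al., 1995, Aspnes et al., 1997]. How much of this loss disappears if we may first look at some of the data?

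We work in the *online algorithms with a sample (AOS)* model of Kaplan et al. [2020]. An adversary picks an instance $I$ with $n$ jobs. The algorithm is shown a uniformly random subset $S$ of $pn$ jobs, where $p\le 1/2$. It must then serve $R:=I\setminus S$ online. The arrival order may depend on $S$, but not on the algorithm's coins.

For unit jobs with restricted assignment, the main theorem of Argue et al. [2022] gives load
$$(1+\varepsilon)\,\mathbb E[\mathrm{Opt}(R)]+O\Big(\frac{\log^3 m}{p\varepsilon^4}\Big).$$
They ask for a smaller additive term and for an extension to unrelated machines. Gupta and Molinaro [2026] gave such an extension. The best bound we know of is by Faw et al. [2026], who get ratio $1+O(\varepsilon)$ for sizes at most 1 once $\mathrm{Opt}=\Omega(\log m/(p\varepsilon^2))$. When Opt is comparable to a single job, none of these results beats the worst-case ratio, even for $p=1/2$.

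**Our Contributions.** On unrelated machines with sizes at most 1, our PRICE-&-PLACE algorithm has expected load
$$O\Big(\frac{\sqrt{L\log m}+L\log\log m}{p}\Big),\qquad L:=\max\{1,\mathrm{Opt}(I)\}.\tag{1}$$
With no assumption on the sizes, it has expected load
$$O\big(\sqrt{\log m}/p\big)\cdot\mathbb E[\mathrm{Opt}(R)].\tag{2}$$
We also show that load $\Omega(\sqrt{L\log m})$ is necessary, even for unit jobs with at most two allowed machines. Hence for fixed $p$, bound (2) is optimal, and (1) is optimal for all $L\le \log m/(\log\log m)^2$.

These bounds are information-theoretic, and our algorithm does not run in polynomial time. We do not claim that the dependence on $p$ is optimal. For large Opt the earlier guarantees are better, and §2.4 explains how to keep them.

**Our Techniques.** Below load $\log m$, some machines have many jobs of which none is sampled. A rule learned from the sample will overload them. We therefore give each machine a quota and pass the *overflow* to a greedy algorithm. If the overflow splits into clusters of polylogarithmic size, greedy loses little. The danger is a popular machine, which can join many clusters together.

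To protect popular machines we learn *reserve prices*. Our main idea is to learn them so that *the answer barely depends on the sample*. We compute the least safe prices at many sampling rates, tolerating more exceptional jobs at lower rates, and take a penalized minimum. Two samples then give almost the same prices on all machines at once, so prices that are safe for one sample are safe for the other.

Online, we raise prices above the reserves just enough to fit the overflow. Each job may use machines within a factor $Q$ of its cheapest option. Greedy pays $O(L)$ for each of the $O(\log m/\log Q)$ price scales, and keeping the clusters small needs quotas of order $\log Q$. These costs balance at $\log Q=\sqrt{L\log m}$.

### 1.1 Related Work

Hebbar et al. [2026] give tight AOS bounds for covering and facility location. For load balancing in *random order*, Im et al. [2024] proved an $\Omega(\sqrt{\log m})$ lower bound. Ayvazo and Cohen [2026] show that the optimal load there is $\Theta(L+\sqrt{L\log m})$, building on an $O(\sqrt{\log m})$-competitive algorithm that they credit to Cheng, Feldman, Peng and Tang. Quotas, short fallback lists derived from rising prices, and comparisons made at price changes all appear in that line of work. Those analyses rely on the random order. Our lower bound resembles the constructions of Im et al. and of Ayvazo and Cohen.

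Inserting a real job at a random position in the sample is an idea of Faw et al. [2026]. We combine it with the LP re-solving of Kesselheim et al. [2018]. Confining failures to small clusters goes back to Beck [1991], and Lattanzi et al. [2020] used it for online rounding.

Our smooth demands are a capped form of the exponentiated proportional allocation of Cohen and Panigrahi [2023]. The lattice argument for prices follows Shapley and Shubik [1971]. The learning step uses a one-sided inequality of the kind proved by Talagrand [1995], and its penalized minimum is modeled on smooth sensitivity [Nissim et al., 2007].

## 2 Load-Balancing on Unrelated Machines with a Sample

Let $V$ be the set of machines, with $m=|V|$ sufficiently large. Job $j$ has size $s_{jv}\in(0,\infty]$ on machine $v$, and we set $\infty\cdot0=0$. We write Opt and FOpt for the optimal integral and fractional loads. An *$\alpha$-sample* contains each job of $I$ independently with probability $\alpha$.

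We make three assumptions, which §2.4 removes:

1. All finite sizes are powers of two and at most 1.
2. We know a positive integer $L\ge\mathrm{FOpt}(I)$.
3. $S$ is a $p$-sample, with $1/(6\log m)\le p\le1/2$.

The parameters are
$$\ell:=\lceil\log_2m\rceil+1,\quad \gamma:=2^{1/\ell},\quad M:=\ell^2+1,\quad r:=10\ell M^2,\quad Q:=2^{\lceil\sqrt{L\ell}\rceil}.$$
Thus $r=O(\log^5m)$ and $Q\ge r$.

We first show that thinly spread fractional jobs can be rounded with no additive loss. A job handed to the next lemma is said to be *spread*.

**Lemma 2.1.** *Suppose a fixed sequence of jobs arrives, each with a probability vector $z_j$ satisfying $s_{jv}z_{jv}\le1/r$ for all $v$. Suppose $\sum_js_{jv}z_{jv}\le\Lambda$ for all $v$, where $\Lambda\ge1$ is known. Then the jobs can be assigned online with load $O(\Lambda)$, with probability at least $1-m^{-8}$.*

*Proof.* Let $\rho:=r^{-1/2}\le1/\ell$. If at least half of $z_j$ lies on machines with $s_{jv}\le\rho$, draw from $z_j$ conditioned on those machines. By Fact C.1, such jobs load a given machine beyond $12\Lambda$ with probability at most $2^{-12\Lambda/\rho}$.

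For each remaining job, let $z'_j$ be $z_j$ conditioned on $s_{jv}>\rho$. Then $z'_{jv}\le2\rho$, the fractional loads are at most $2\Lambda$, and there are at most $2m\Lambda/\rho$ such jobs. Let $\lambda_v$ be their current load on $v$. Draw from $z'_j$ conditioned on $\lambda_v<48\Lambda$.

Put $Z_j:=\sum_vz'_{jv}\lambda_v$. While every $Z_j$ is below $24\Lambda$, each job has at least half its mass available, so it picks $v$ with probability at most $2z'_{jv}$. During this period the increments of $Z_j$ are at most $2\rho$, and their conditional means total at most $4\Lambda$. So $Z_j$ reaches $24\Lambda$ with probability at most $2^{-12\Lambda/\rho}$. A union bound over machines and these jobs finishes the proof. ∎

### 2.1 The Pricing Strategy

Fix *reserve prices* $y\in\mathbb R^V_{>0}$. A job that is willing to pay $c$ demands the fraction
$$z_{jv}(c):=\min\Big\{1,\frac1{rs_{jv}}\Big\}\cdot\min\Big\{1,\Big(\frac c{s_{jv}y_v}\Big)^{\ell}\Big\}$$
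on machine $v$. Its *exit cost* $e_j$ is the least $c$ with $\sum_vz_{jv}(c)=1$, or $\infty$ if there is none. A job is always spread using the vector $z_j(e_j)$.

The *kernel* of $j$ is $K_j:=\{v:s_{jv}y_v<e_j\}$. Since $\sum_{v\in K_j}\min\{1,1/(rs_{jv})\}<1$,
$$|K_j|<r,\qquad\text{and}\qquad s_{jv}>1/r\ \text{ for }v\in K_j.\tag{3}$$
Also, for finite $c\le e_j$,
$$\sum_vs_{jv}y_vz_{jv}(c)\le3c.\tag{4}$$
Indeed, machines with $s_{jv}y_v\le2c$ contribute at most $2c$ in total. Every other machine contributes at most $2^{1-\ell}c\le c/m$.

Under prices $\pi\ge y$, the *cost* of job $j$ is $c_j:=\min\{e_j,\min_vs_{jv}\pi_v\}$. We say $\pi$ *clears* a job set $J$ if the jobs of $J$ with $c_j<e_j$ can be fractionally assigned to their cheapest machines with load at most $4L$. Those machines lie in their kernels.

**Lemma 2.2 (Least Prices).** *Every $J\subseteq I$ has a coordinatewise least clearing vector $\pi(J)$. It is nondecreasing in $J$ and in $y$, and it scales with $y$. If $c_j(J)$ denotes the cost under $\pi(J)$, then*
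$$\sum_v\pi_v(J)\le\tfrac43\sum_vy_v,\qquad\sum_{j\in J}c_j(J)\le\tfrac43L\sum_vy_v.$$

The proof is in Appendix A. Define the *pressure* of $J$ on machine $u$ by
$$f_u(J;y):=\sum_{j\in J}s_{ju}\Big[z_{ju}\big(c_j(J)\big)+\frac1Q\,z_{ju}\big(\min\{e_j,Qc_j(J)\}\big)\Big].$$
The first term measures present demand. The second records, at a discount, the demand that would appear if costs rose by a factor $Q$.

By Lemma 2.2, pressure is nondecreasing in $J$ and unchanged when $y$ is scaled. Lowering reserves lowers all costs and exit costs, so
$$y'\le y\quad\Longrightarrow\quad f_u(J;y')\le(y_u/y'_u)^\ell\,f_u(J;y).\tag{5}$$

**Definition 2.3 (Safe Reserves).** *The vector $y$ is $k$-safe for $J$ if for each machine $u$ there is a set $B_u$ of at most $k$ jobs with $f_u(J\setminus B_u;y)\le32L$.*

**Lemma 2.4.** *Among vectors with entries in $\{1,\gamma,\gamma^2,\dots\}$ that are $k$-safe for $J$, there is a least one, $Y(J,k)$. Its entries are at most $2m$. If $|J'\setminus J|\le k'$, then $Y(J',k+k')\le Y(J,k)$.*

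*Proof.* By (5), the coordinatewise minimum of two $k$-safe vectors is $k$-safe. The last claim follows by adding $J'\setminus J$ to each $B_u$. It remains to find a $0$-safe vector with entries at most $2m$.

Start from $y=\mathbf 1$. While some $u$ has pressure above $32L$, multiply $y_u$ by $\gamma$. By (5), a machine that has been raised keeps pressure above $16L$ from then on. So at all times, (4) and Lemma 2.2 give
$$16L\sum_{u:y_u>1}y_u\le\sum_uy_uf_u(J;y)\le6\sum_{j\in J}c_j(J)\le8L\sum_uy_u.$$
Hence $\sum_uy_u\le2m$ throughout, and the process stops. ∎

### 2.2 Learning Safe Reserves

We need the following inequality, which is proved in Appendix C. Its bound does not depend on the number of jobs.

**Lemma 2.5 (Sprinkling).** *Let $\mathcal F$ be a nonempty family of job sets that is closed under taking subsets. Let $D(X)$ be the least number of deletions that puts $X$ into $\mathcal F$. If $X$ is an $\alpha$-sample and $X'$ is an $\alpha'$-sample, with $0<\alpha\le\alpha'<1$, then*
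$$\Pr[X'\in\mathcal F]\cdot\mathbb E\big[(\alpha'/\alpha)^{D(X)}\big]\le1.$$

> **Algorithm 1: Learning Reserves.** The input is a $4q$-sample $A_0$, where $q\le1/10$.
>
> 1. For $i=1,\dots,M$, form $A_i$ by keeping each job of $A_{i-1}$ independently with probability $2^{-1/M}$.
> 2. With $k_i:=10\ell Mi$, return $y_u:=\min_{0\le i\le M}\gamma^i\,Y_u(A_i,k_i)$.

The output satisfies $1\le y_u\le2m$. Put $T:=512L$.

**Theorem 2.6 (Generalization).** *Let $y$ be the output of Algorithm 1. Let $P$ be a $2q$-sample, not necessarily independent of $y$. With probability at least $1-m^{-8}$, each machine $u$ has a set $B_u\subseteq P$ with*
$$|B_u|\le r\qquad\text{and}\qquad f_u(P\setminus B_u;y)\le T.\tag{6}$$

*Proof.* First take two independent runs, with chains $(A_i)$ and $(A'_i)$ and outputs $y$ and $y'$. Fix $u$, an index $i<M$, and one of the at most $M$ powers $g$ of $\gamma$ in $[1,2m]$. Let $\mathcal F:=\{J:Y_u(J,k_i)\le g\}$. By Lemma 2.4, $Y_u(A_{i+1},k_{i+1})>g$ implies $D(A_{i+1})>10\ell M$. Lemma 2.5 and Markov's inequality give
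$$\Pr\big[Y_u(A'_i,k_i)\le g<Y_u(A_{i+1},k_{i+1})\big]\le2^{-10\ell}\le m^{-10}.$$
So, except with probability $M^2m^{-9}$, we have $Y_u(A_{i+1},k_{i+1})\le Y_u(A'_i,k_i)$ for all $u$ and $i$.

Since $\gamma^M>2m$, the minimum defining $y'_u$ is attained at some $i<M$. Using index $i+1$ in the other run shows $y_u\le\gamma y'_u$. Symmetrically, $y'_u\le\gamma y_u$.

If the two runs are dependent, compare each with a third, independent run. Then $y\le\gamma^2y'\le\gamma^4y$, except with probability $4M^2m^{-9}\le m^{-8}$.

Now couple the second run so that $A'_M=P$, which is possible because both are $2q$-samples. Each vector $\gamma^iY(A'_i,k_i)$ is $r$-safe for $P$. Hence so are their minimum $y'$ and its multiple $\gamma^2y'$. By (5), passing from $\gamma^2y'$ to $y$ multiplies pressures by at most $\gamma^{4\ell}=16$. ∎

### 2.3 The AOS Algorithm

Divide each machine $v$ into *slots* $a=(v,s)$, one for each power of two $s\in(1/r,1]$. The slots of job $j$ are $(v,s_{jv})$ for $v\in K_j$.

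Let $\mathrm{LP}_b(J)$ be the following minimum-cost fractional assignment problem. Each job of $J$ is divided among its slots, at unit cost $s_{jv}y_v$, and an *exit* option of cost $e_j$, available when $e_j<\infty$. Every slot has load at most $b$. This is feasible for $b\ge L$, because a job with $e_j=\infty$ has all its allowed machines in its kernel. We fix an optimal solution as a function of the set $J$, breaking ties by random job labels drawn once.

Set
$$\kappa_{(v,s)}:=16L/s,\qquad\Delta:=2r+rQT,\qquad\beta:=\lceil\ln(2er^2\Delta^2)\rceil=O(\sqrt{L\log m}),\qquad\eta:=\frac1{192L}.$$

> **Algorithm 2: PRICE-&-PLACE.**
>
> 1. Let $h:=\lceil5/p\rceil$ and $q:=(1-p)/h$. Send each job of $S$ to $A_0$ with probability $4q/p$, to $S_0$ with probability $q/p$, and otherwise to neither. Compute $y$ by Algorithm 1. Give each job of $S_0$ a uniform *time* in $[0,1]$.
> 2. Each arriving job $j$ joins one of $h$ *parts* uniformly at random. Each part runs Steps 3 and 4 with its own counters and loads.
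> 3. **Propose.** Give $j$ a uniform time in $[1/2,1]$. Solve $\mathrm{LP}_{16L}$ on $j$ and the jobs of $S_0$ with earlier times. Draw an option from $j$'s fractional assignment. If it is the exit, spread $j$. If it is a slot $a$ that has accepted fewer than $8(\kappa_a+\beta)$ jobs, accept $j$ there.
> 4. **Overflow.** Otherwise add $j$ to the overflow set $O$, and let $c:=c_j(O)$. If $e_j\le Qc$, spread $j$. If not, give $j$ the *list* $D_j:=\{v:s_{jv}\pi_v(O)\le Qc\}\subseteq K_j$. Place $j$ on the machine of $D_j$ that least increases $\sum_ve^{\eta\lambda_v}$, where $\lambda_v$ is the load from listed jobs.

Spreading uses Lemma 2.1 with $\Lambda=T+3$.

**Theorem 2.7.** *Under the three assumptions, PRICE-&-PLACE has load $O((\sqrt{L\log m}+L\log\log m)/p)$ with probability at least $1-m^{-4}$. This holds even if the adversary presents only a subset of $R$.*

The proof is in §2.5.

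### 2.4 Extensions: Removing the Assumptions

**Theorem 2.8 (Main Theorem).** *In the AOS model with $p\le1/2$, there are online algorithms for unrelated machines, knowing only $m$ and $p$, whose expected loads are bounded by (1) when all finite sizes are at most 1, and by (2) for arbitrary sizes.*

*Proof.* We have $\mathrm{Opt}(I)\le\mathbb E[\mathrm{Opt}(S)+\mathrm{Opt}(R)]\le2\,\mathbb E[\mathrm{Opt}(R)]$, so it suffices to compare with $\mathrm{Opt}(I)$. If $p<1/\log m$ or $m$ is bounded, use the $O(\log m)$-competitive algorithm of Aspnes et al. [1997].

*Fixed-size samples.* If $pn\ge m$, draw a number from $\mathrm{Bin}(n,p/6)$ and keep a uniform subset of $S$ of that size. By Fact C.1 this simulates a $(p/6)$-sample, except with probability $2^{-m}$.

If $pn<m$, view $S$ as a $p$-sample conditioned on having size $pn$. This size is the mode, and sizes below $2pn$ have total probability at least $1/2$. So the conditioning multiplies failure probabilities by at most $4m$. In both cases Theorem 2.7 holds with failure probability at most $1/m$.

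*Unknown optimum.* Try successive powers of two $G$ as guesses for $\mathrm{Opt}(I)$, with fresh coins for each. Round sizes up to powers of two, which at most doubles the optimum.

- For (1), start at $G=1$ and run with $L=2G$.
- For (2), start below the first arrival's smallest size. Forbid sizes above $G$, divide by $G$, and run with $L=2$.

Let $g(G)\ge G$ be the load bound of Theorem 2.7 in the original units. During guess $G$, send a job to its smallest-size machine if the total size sent this way stays at most $G$. Give the other jobs to PRICE-&-PLACE. Pass to the next guess if the jobs seen refute the value of $L$, if a step is undefined, or if the run's load would exceed $g(G)$.

The guesses up to $G$ cost $O(g(G))$ in total. The first guess $G^*\ge\mathrm{Opt}(I)$ is abandoned with probability at most $1/m$. A guess $G\ge m\,\mathrm{Opt}(I)$ is never abandoned, since the smallest sizes of all jobs sum to at most $G$. As $g(mG^*)\le m\,g(G^*)$, the expected load is $O(g(G^*))$. ∎

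To keep an earlier guarantee for sizes at most 1, simulate the earlier algorithm alongside ours. Follow its decisions once our load reaches $(\log m)/p$. This adds $O((\log m)/p)$ to its bound, and changes nothing when our load stays below that threshold.

### 2.5 Proof of Theorem 2.7

We show that each part has load $O(\sqrt{L\log m}+L\log\log m)$, except with probability $O(m^{-5})$. Summing over the $h=O(\log m)$ parts then proves the theorem.

Draw the parts, times and proposals of all jobs in $R$ in advance. Fix a part $R'$, and let $P:=S_0\cup R'$, which is a $2q$-sample. Condition on the chain $(A_i)$ and on $P$, and assume (6). Each job of $P$ is still in $S_0$ independently with probability $1/2$. Write $c^u_j:=c_j(P\setminus B_u)$.

We use two lemmas, proved in Appendix B. The first confines the proposals in a way that does not depend on how $P$ is split.

**Lemma 2.9 (Envelope).** *There are numbers $\bar c_j\le e_j$, determined by $P$ and $y$, with these properties.*

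*(A) For each $u$, at most $r$ jobs of $P\setminus B_u$ have $\bar c_j>c_j^u$.*

*(B) If $j$ proposes to a slot of $v$, then $s_{jv}y_v\le\bar c_j$. If it proposes the exit, then $\bar c_j=e_j$.*

**Lemma 2.10 (Proposals).** *Let $N_a$ count the jobs of $R'$ that propose to slot $a$. For every fixed set $W$ of slots,*
$$\mathbb E\exp\Big(\tfrac18\sum_{a\in W}N_a\Big)\le\exp\Big(\sum_{a\in W}\kappa_a\Big).$$

In any arrival order, at most $X_a:=(N_a-8\kappa_a-8\beta)_+$ jobs overflow at slot $a$. Let $\xi_a:=\mathbf 1[X_a>0]\,e^{X_a/8}$. Lemma 2.10 gives
$$\mathbb E\prod_{a\in W}\xi_a\le e^{-\beta|W|}.\tag{7}$$

**Accepted jobs.** A machine has $O(\log r)$ slots. Its accepted load is at most
$$\sum_s8(16L+\beta s)=O(L\log\log m+\beta).$$

**Clusters.** For each machine $v$, define
$$\Gamma(v):=B_v\cup\big\{j\in P:\ v\in K_j,\ s_{jv}y_v\le\max\{\bar c_j,Qc_j^v\}\big\}.$$
By Lemma 2.9(A), all but $2r$ of these jobs contribute at least $1/(rQ)$ each to $f_v(P\setminus B_v;y)$. Hence $|\Gamma(v)|\le\Delta$.

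Let $O$ be the final overflow set. The *cluster* of $u$ is the smallest pair $(U_u,J_u)$ of a machine set and a job set such that:

- $u\in U_u$;
- $O\cap\Gamma(v)\subseteq J_u$ for every $v\in U_u$;
- $K_j\subseteq U_u$ for every $j\in J_u$.

**Claim 2.11.** *For each $u$, $\Pr[|J_u|>48\ell]\le m^{-6}$.*

*Proof.* Form a digraph on the slots and an extra root. The root points to all slots of jobs in $\Gamma(u)$. A slot of machine $v$ points to all slots of jobs in $\Gamma(w)$, for every $j\in\Gamma(v)$ and $w\in K_j$. This digraph is fixed by our conditioning, and its out-degrees are at most $d:=r^2\Delta^2$.

Let $F$ be the set of slots at which jobs of $J_u$ overflowed. A job that overflows at machine $v$ belongs to $\Gamma(v)$, by Lemma 2.9(B). Following the construction of the cluster, every slot of $F$ is therefore reachable from the root within $F$.

The number of $t$-sets with this property is at most the number of rooted subtrees of the $d$-ary tree with $t$ edges, which is $\frac1{t+1}\binom{d(t+1)}t\le(ed)^t$. By (7), the sum of $\prod_{a\in F'}\xi_a$ over all such nonempty sets $F'$ has expectation at most $\sum_{t\ge1}(ed\,e^{-\beta})^t\le1$. Since $\prod_{a\in F}\xi_a\ge e^{|J_u|/8}$, Markov's inequality finishes the proof. ∎

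The next claim explains why the exceptional sets $B_v$ do no harm.

**Claim 2.12.** *If $O'\subseteq O$ and $j\in O'\setminus J_u$, then $c_j(O')\le c_j^v$ for all $v\in U_u$. In particular, a listed job outside $J_u$ has no machine of $U_u$ on its list.*

*Proof.* Let $O_1:=O'\cap J_u$ and $O_2:=O'\setminus J_u$. For $v\in U_u$, the set $O_2$ avoids $\Gamma(v)\supseteq B_v$. So each $j\in O_2$ has $c_j(O_2)\le c_j^v$, and
$$s_{jv}y_v\ge e_j\quad\text{or}\quad s_{jv}y_v>Qc^v_j.\tag{8}$$

Let $\pi$ equal $\pi(O_1)$ on $U_u$ and $\pi(O_2)$ elsewhere. Jobs of $O_1$ have kernels inside $U_u$, so their costs and their clearing assignment are as under $\pi(O_1)$. By (8), jobs of $O_2$ have the same costs as under $\pi(O_2)$, and their clearing assignment avoids $U_u$. Thus $\pi$ clears $O'$, and minimality gives $c_j(O')\le c_j(O_2)\le c_j^v$. The statement about lists now follows from (8). ∎

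**Spread jobs.** Fix $u$, and bound the fractional load on it. Each spread job contributes at most $1/r$. By Lemma 2.9, all but $2r$ of the jobs spread in Step 3 lie in $P\setminus B_u$ and have $c_j^u=e_j$. So Step 3 contributes at most $T+2$.

By Claim 2.12, a job spread in Step 4 lies in $J_u$ or in the fixed set
$$E:=\{j\in P\setminus B_u:e_j\le Qc^u_j\}.$$
For $j\in E$, let $w_j:=r\,s_{ju}z_{ju}(e_j)\in[0,1]$. By (6), $\sum_{j\in E}w_j\le\Delta$. Let $\bar w_a$ be the largest $w_j$ among jobs of $E$ having slot $a$, or zero if there is none. Then
$$\sum_a\bar w_a\le r\Delta\qquad\text{and}\qquad\sum_{j\in E\cap O}w_j\le\sum_a\bar w_aX_a.$$
Using convexity, then expanding the product and applying (7),
$$\mathbb E\exp\Big(\tfrac18\sum_a\bar w_aX_a\Big)\le\mathbb E\prod_a(1+\bar w_a\xi_a)\le\prod_a(1+\bar w_ae^{-\beta})\le e.$$
Hence $\sum_{j\in E\cap O}w_j\le48\ell$, except with probability $em^{-6}$. With Claim 2.11, Step 4 contributes at most $96\ell/r\le1$.

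So, except with probability $O(m^{-5})$, all fractional loads are at most $T+3$. Which jobs are spread does not depend on the rounding coins. Lemma 2.1 therefore gives load $O(L)$.

**Listed jobs.** Number the overflow jobs $1,\dots,n'$ by arrival. Let $\pi^t$ be the least clearing vector for the first $t$ of them, and $x^t$ a clearing assignment. Set $\pi^{n'+1}:=\infty$. These vectors are nondecreasing in $t$.

For a listed job $j$, write $c_j$ for its cost on arrival. Say it has *scale* $i$ if $Q^i\le c_j<Q^{i+1}$. By (3) and Lemma 2.2, $1/r\le c_j\le3m^2$. So there are $k=O(1+\log m/\log Q)$ scales.

**Claim 2.13.** *The listed jobs of any one scale can be fractionally assigned within their lists with load at most $12L$.*

*Proof.* For a job $j$ of scale $i$ and for $t\ge j$, put
$$b_j^t:=\min\{Qc_j,\ \min_vs_{jv}\pi^t_v\},\qquad \omega_j^t:=\log_Q(b_j^{t+1}/b_j^t).$$
The weights $\omega_j^j,\dots,\omega_j^{n'}$ are nonnegative and sum to 1. If $\omega_j^t>0$, then $b^t_j<Qc_j<e_j$, so $x^t$ assigns $j$ fully. We assign $j$ by $\sum_t\omega_j^tx_j^t$.

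Suppose $\omega_j^tx^t_{jv}>0$. Then $s_{jv}\pi^t_v=b_j^t\in[c_j,Qc_j)$, so $v\in D_j$. As $1/Q\le s_{jv}\le1$, we get $Q^i\le\pi_v^t<Q^{i+3}$ and
$$\omega_j^t\le\log_Q\frac{\min\{\pi_v^{t+1},Q^{i+3}\}}{\pi_v^t}.$$
The right side does not depend on $j$. Over the steps with $\pi_v^t\in[Q^i,Q^{i+3})$, it telescopes to at most 3. Each $x^t$ has load at most $4L$, which proves the claim. ∎

By Claim 2.12, greedy on $U_u$ involves exactly the listed jobs of $J_u$. Let $G_i$ be the total increase of $\sum_{v\in U_u}e^{\eta\lambda_v}$ caused by those of scale $i$. Put $H_i:=|U_u|+\sum_{i'\le i}G_{i'}$.

Let $\phi_v$ be the value of $e^{\eta\lambda_v}$ after the last step $t$ with $\pi^t_v<Q^{i+3}$, or 1 if there is no such step. Every job placed on $v$ by then has scale at most $i+2$. Hence $\sum_{v\in U_u}\phi_v\le H_{i+2}$.

A job $j$ of scale $i$ lists only machines priced below $Q^{i+3}$. Placing it on $v\in D_j$ would therefore raise the potential by at most $2\eta s_{jv}\phi_v$. Averaging over the assignment of Claim 2.13 gives
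$$H_i-H_{i-1}\le24\eta L\,H_{i+2}=H_{i+2}/8.$$

The sequence $H_i$ is eventually constant. Downward induction now shows $H_i\le2H_{i-1}$: if $H_{i+2}\le4H_i$, then $H_i-H_{i-1}\le H_i/2$. So the final potential is at most $2^k|U_u|$. By (3) and Claim 2.11, $|U_u|\le1+48\ell r$. Therefore
$$\lambda_u\le\eta^{-1}\ln(2^k|U_u|)=O\big(\sqrt{L\log m}+L\log\log m\big).$$
Adding the accepted, spread and listed loads proves Theorem 2.7. ∎

## 3 A Lower Bound in the AOS Model

**Theorem 3.1.** *For every $p\le1/2$, integer $L\ge1$ and AOS algorithm, some instance with $\mathrm{Opt}(I)\le L$ forces expected load $\Omega(\sqrt{L\log m})$. The instance has unit jobs with at most two allowed machines, in an order fixed before sampling.*

*Proof.* It suffices to defeat an algorithm that is given a $3/4$-sample. To see this, pad an instance of $n_0$ jobs with $2n_0$ dummy jobs that arrive last, each allowed on one new machine, with $L$ per machine. Reveal whether the original jobs belong to $S$ one at a time. Each belongs with conditional probability at most $3/4$. So their number in $S$ is stochastically dominated by $\mathrm{Bin}(n_0,3/4)$, and $S$ can be simulated by thinning the $3/4$-sample and adding dummies.

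For an integer $k\ge1$, let $\delta:=4^{-kL}$ and $N:=25k/\delta$. Take $1/\delta$ knockout tournaments, each on $N^k$ *player* machines. In each of $k$ rounds, a fixed bracket divides the surviving players into groups of $N$. Each group has its own *hub* machine. Each member has $L$ jobs allowed on itself and on the hub. A uniformly random member wins and advances. Jobs arrive round by round, in bracket order.

Placing each loser's jobs on itself and each winner's jobs on the hub gives load $L$. With padding, there are at most $6N^k/\delta=2^{O(k^2L)}$ machines.

Call a champion *hidden* if none of its $kL$ jobs is sampled. The expected number of hidden champions is 1, and there is none with probability at most $1/e$.

Consider a group in round $i$. Let $\nu$ count its members with no sampled job in rounds $1,\dots,i$. Given the sample and the winners of earlier rounds, these $\nu$ members are equally likely to become hidden champions. Indeed, letting another of them win in place of the hidden champion leaves the sample unchanged. Moreover, given that the group contains a hidden champion, $\nu-1\sim\mathrm{Bin}(N-1,4^{-iL})$. So the conditional mean of $1/\nu$ is at most $1/(N\delta)=1/(25k)$.

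Let $Z$ count the jobs of hidden champions that are among the first $\lfloor kL/4\rfloor$ jobs placed on a hub. Each champion belongs to $k$ groups, so
$$\mathbb E Z\le k\cdot\frac{kL}4\cdot\frac1{25k}=\frac{kL}{100}.$$
If a hidden champion exists and all loads are at most $kL/4$, then $Z\ge3kL/4$. Thus the load exceeds $kL/4$ with probability at least $1-1/e-1/75>1/2$.

Take $k=\lfloor c\sqrt{(\log m)/L}\rfloor$ for a small constant $c$, and fix the winners by averaging. If this gives $k=0$, then $L$ jobs confined to one machine already prove the bound. ∎

## 4 Conclusions

A constant-fraction sample lowers the optimal competitive ratio on unrelated machines from $\Theta(\log m)$ to $\Theta(\sqrt{\log m})$. We leave open the right dependence on $p$ for unrelated machines, and whether the term $L\log\log m$ in (1) can be replaced by $L$. It would also be useful to learn the reserves in polynomial time, since testing Definition 2.3 directly means searching over the exceptional sets.

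## References

- C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. *NeurIPS*, 2022.
- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
- O. Ayvazo and I. R. Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517, 2026.
- Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.
- J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 1991.
- I. R. Cohen and D. Panigrahi. A general framework for learning-augmented online allocation. arXiv:2305.18861, 2023.
- M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.
- A. Gupta and M. Molinaro. Learning packing and covering from samples. *SODA*, 2026.
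- A. Hebbar, R. Kumar, R. Levin, J. Naor, and D. Panigrahi. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.
- S. Im, R. Kumar, S. Li, A. Petety, and M. Purohit. Online load and graph balancing for random order inputs. arXiv:2405.07949, 2024.
- H. Kaplan, D. Naori, and D. Raz. Competitive analysis with a sample and the secretary problem. *SODA*, 2020.
- T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM J. Comput.*, 2018.
- S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. *SODA*, 2020.
- K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- L. Shapley and M. Shubik. The assignment game I: The core. *Int. J. Game Theory*, 1971.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

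## A Proofs from Section 2.1

*Proof of Lemma 2.2.* Under any prices $\pi$, averaging over an optimal fractional assignment gives $\sum_{j\in J}c_j\le L\sum_v\pi_v$.

Take a minimum-cost fractional assignment of $J$ with machine capacities $4L$, unit costs $s_{jv}y_v$, and exit costs $e_j$ where finite. It exists because $\mathrm{FOpt}(J)\le L$. Let $\mu\ge0$ be optimal dual multipliers for the capacities. By complementary slackness, $\pi:=y+\mu$ clears $J$, jobs use only options attaining their costs, and machines with $\mu_v>0$ are full. Hence
$$4L\sum_v\mu_v\le\sum_{j\in J}c_j\le L\sum_v\pi_v,$$
which gives $\sum_v\pi_v\le\frac43\sum_vy_v$.

Suppose $\pi$ and $\pi'$ both clear $J$, with costs $c$ and $c'$. Consider a job with $\min\{c_j,c'_j\}<e_j$.

- If $c_j<c_j'$, use its assignment under $\pi$. It involves only machines with $\pi_v<\pi'_v$.
- Otherwise use its assignment under $\pi'$. It involves only machines with $\pi'_v\le\pi_v$.

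The two kinds of jobs use disjoint sets of machines, and each job uses machines that are cheapest under $\min\{\pi,\pi'\}$. So this minimum clears $J$.

The set of clearing vectors is closed, as one sees by passing to a convergent subsequence of assignments. A clearing vector of minimum sum therefore exists, and it is the least one. It inherits both bounds.

Finally, a clearing vector still clears after jobs are deleted or $y$ is lowered, because fewer jobs then need assigning. This gives monotonicity. Scaling is immediate from the definitions. ∎

## B Proofs from Section 2.5

*Proof of Lemma 2.9.* Allow each slot of $v$ its own price, at least $y_v$. Define costs and clearing as before, but with a capacity on each slot. An optimal dual solution of $\mathrm{LP}_{2b}(J)$ gives such prices $\pi'$, with costs $c'$. In an optimal assignment, jobs use only options attaining $c'_j$, and slots priced above their reserve are full.

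Suppose slot prices $\pi$, with costs $c$, clear $J\setminus B$ at capacity $b$. We claim that
$$\big|\{j\in J\setminus B:c'_j>c_j\}\big|\le|B|.\tag{9}$$
Call this set $C$. Let $W:=\{a:\pi'_a>\pi_a\}$ and $\kappa:=\sum_{(v,s)\in W}b/s$.

A job in $C$ has $c_j<e_j$, and all its cheapest slots under $\pi$ lie in $W$. Hence $|C|\le\kappa$. On the other hand, the slots of $W$ are full in $\mathrm{LP}_{2b}(J)$, so they hold $2\kappa$ jobs fractionally. Any job using one of them has $c'_j>c_j$, so it lies in $B\cup C$. Thus $2\kappa\le|B|+\kappa$, proving (9).

Let $\bar c$ be the dual costs of $\mathrm{LP}_{8L}(P)$. For (A), apply (9) with $b=4L$ and $B=B_u$, giving each slot its machine's price in $\pi(P\setminus B_u)$.

For (B), note that the dual prices of $\mathrm{LP}_{8L}(P)$ clear every $J\subseteq P$ at capacity $8L$. By (9) with $B=\emptyset$, the dual costs of $\mathrm{LP}_{16L}(J)$ are at most $\bar c$. A proposed option attains that dual cost, and (B) follows. ∎

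*Proof of Lemma 2.10.* Let $\kappa:=\sum_{a\in W}\kappa_a$, which is an integer, and $X:=\sum_{a\in W}N_a$. Let each job of $S_0$ with time at least $1/2$ also draw a proposal, using the LP on itself and the earlier jobs of $S_0$. Let $Z$ count those proposals that land in $W$.

First condition on all the times. Each job with time at least $1/2$ belongs to $S_0$ independently with probability $1/3$. In time order, reveal each job's proposal and then its membership. The proposal depends only on earlier memberships and fresh coins. Since $\frac23e^{1/4}+\frac13e^{-1}<1$, we get $\mathbb E\,e^{X/4-Z}\le1$.

Next condition instead on $S_0$, of size $n_1$, and on the number $n_0$ of its jobs with time below $1/2$. Reveal its order and proposals backwards. Given the set of the first $i$ jobs, the last of them is uniform. The LP puts at most $\kappa$ jobs on $W$, so that job proposes into $W$ with probability at most $\kappa/i$. Averaging over $n_0\sim\mathrm{Bin}(n_1,1/2)$,
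$$\mathbb E[e^Z\mid S_0]\le2^{-n_1}\sum_{n_0}\binom{n_1}{n_0}\prod_{i=n_0+1}^{n_1}\Big(1+\frac{2\kappa}i\Big)=2^{-n_1}\sum_{n_0}\binom{n_1+2\kappa}{n_0+2\kappa}\le4^\kappa.$$
By Cauchy–Schwarz, $\mathbb E\,e^{X/8}\le(\mathbb E\,e^{X/4-Z}\cdot\mathbb E\,e^Z)^{1/2}\le2^\kappa$. ∎

## C Concentration Bounds

**Fact C.1.** *Let $X_1,X_2,\dots\in[0,w]$ be an adapted sequence whose conditional means always total at most $\mu$. For $t\ge6\mu$, we have $\Pr[\sum_iX_i\ge t]\le2^{-t/w}$.*

This follows from Markov's inequality, since $\mathbb E\,4^{\sum_iX_i/w}\le e^{3\mu/w}\le2^{t/w}$.

*Proof of Lemma 2.5.* Put $\theta:=\alpha'/\alpha$ and induct on the number of jobs. The empty case is trivial. Fix a job $j$. On the remaining jobs, define
$$\mathcal F_0:=\{J:J\in\mathcal F\},\qquad\mathcal F_1:=\{J:J\cup\{j\}\in\mathcal F\}\subseteq\mathcal F_0.$$
Let their probabilities under an $\alpha'$-sample be $a>0$ and $xa$, where $x\in[0,1]$. Let $D_0,D_1$ be the corresponding deletion distances.

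If $j\notin X$ then $D=D_0$, and otherwise $D=\min\{D_1,1+D_0\}$. By induction, the product in the lemma is at most
$$\Big[1+\alpha\big(\min\{1/x,\theta\}-1\big)\Big]\Big[1-\alpha'(1-x)\Big].$$
Since $\min\{1/x,\theta\}-1\le\theta(1-x)$, this is at most $1-\alpha'^2(1-x)^2\le1$. ∎
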